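\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Sall}{S_{\mathrm{all}}}
\newcommand{\Send}{S_{\mathrm{end}}}

\title{Optimal Pricing of Information without Monotone Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer chooses between an active action and a safe passive one, and a monopolist sells him experiments about the state. Liu, Shen and Xu found the revenue-optimal mechanism when the active payoff is affine and non-decreasing in the buyer's type. We keep the affine form and drop monotonicity. The buyer may then gain by purchasing another type's experiment and doing the opposite of what it recommends.

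Let the type be independent of the state, with any continuous positive density on a compact interval. Outside a degenerate case where a posted price is optimal, we show that optimal mechanisms use threshold experiments. The threshold is an ironed mixed virtual value whose weight varies with the type and comes from minimizing an explicit convex functional. If the density satisfies a power-rate condition with exponent $3$, the solution has a closed form with three constants. This exponent cannot be increased.
\end{abstract}

\section{Introduction}

The same news can be good for one decision maker and bad for another. Consider a firm deciding whether to leave a currency position unhedged. Its payoff contains the product of the exchange-rate move and its privately known net exposure. An exporter and an importer both value a forecast, but they act on it in opposite ways. If the forecaster sells cheap advice to exporters, importers can buy it and do the reverse.

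We study this problem in the model of \citet{LSX}. A seller (she) can run any experiment on a state $q$. A buyer (he) of private type $t$ earns $v(q,t)$ from an active action and $0$ from a passive one. Their main theorem treats $v(q,t)=\alpha(q)[t+\beta(q)]$ with $\alpha\ge0$. It says that the seller should recommend the active action when $\beta(q)\ge-\phi_c^+(t)$. Here $\phi_c^+$ is the ironed version of the mixed virtual value
\[
\phi_c(t)=t-\frac{c-F(t)}{f(t)},
\]
$F$ and $f$ are the distribution and density of types, and the weight $c\in[0,1]$ is a constant.

The assumption $\alpha\ge0$ makes it useless to misreport and then disobey, so the incentive constraints become the familiar local ones. Without it, reversals create constraints between distant types. These constraints can bind, even at a continuum of pairs.

\subsection*{Main Result}

We allow $v(q,t)=\alpha(q)t+\gamma(q)$ with no sign restrictions. The type is independent of the state and has a continuous positive density on a compact interval. We set aside the case of proportional $\alpha$ and $\gamma$, which is a single-good pricing problem.

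Theorem~\ref{thm:main} characterizes the optimal mechanisms for all such payoffs and distributions. Each type is advised to do what his ironed virtual type would do, but the constant $c$ becomes a function $C(t)$. This function need not be monotone or stay in $[0,1]$. It comes from the minimizer of an explicit convex functional, whose minimum is the optimal revenue. The starting point is that all reversal constraints amount to one family of linear inequalities on the buyer's centered utility $w$:
\[
w(x)-w(y)\le \Ex\big|v\big(q,\tfrac{x+y}{2}\big)\big|.
\]

The minimization in Theorem~\ref{thm:main} is infinite-dimensional. Theorem~\ref{thm:closed} gives a closed form under either of two conditions. If payoffs are \emph{aligned}, which is weaker than $\alpha\ge0$, one constant suffices for every type distribution. This case contains the mechanism of \citet{LSX}. If instead $3f(x)+(x-y)f'(x)\ge0$ for all types $x,y$, three constants suffice for every payoff. They form a saddle point of an explicit function. Proposition~\ref{prop:sharp} shows that the closed form fails if $3$ is replaced by any larger number.

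\subsection*{Related Works}

\textbf{Selling information.} The closest work is \citet{LSX}, whose model, threshold mechanisms and mixed virtual values we build on. They also sketch an extension to convex payoffs, which retains monotonicity; we do not treat nonlinear payoffs. \citet{ES} obtain threshold advice when actions are contractible. \citet{BBS} let the type be a belief, and construct optimal menus for two types and for two states with two actions. Section~\ref{sec:corr} treats their problem with two actions and any number of states when beliefs lie on a segment. \citet{BKP} and \citet{CV} give algorithms for finite models. \citet{BCVZ} and \citet{KSY} study when selling only full information is optimal. The latter give necessary and sufficient conditions when all types agree on a best action in each state.

\textbf{Double deviations and duality.} \citet{HZZ} are closest in method. Their buyer's type is a private information structure. They replace double deviations by Blackwell monotonicity of indirect utility and prove strong duality for hypothesis testing. They also show that a posted price is optimal there under the density condition of \citet{MM}, which our power-rate condition resembles. Their type space, constraint and optimal menus differ from ours. Optimizing over indirect utilities follows \citet{RC}. Transport duality for monopoly pricing is due to \citet{DDT}, and \citet{KM} obtain it from general duality theory, as we do.

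\textbf{Screening with outside options.} Ironing is due to \citet{Mye}. Virtual values with a variable weight appear in \citet{Jul}. There the weight is the distribution function of the participation multiplier, so it is non-decreasing and lies in $[0,1]$. Reversal constraints remove both properties. Our proof of the closed form prices each increment of the allocation separately, as in the demand-profile method of \citet{Wil}.

\section{Model and Problem Formulation}

\subsection{The Setup}\label{sec:setup}

The following assumptions hold throughout. The state $q$ has distribution $G$ on an arbitrary measurable space, and $\Ex$ denotes expectation over $q$. The type $t$ is independent of $q$. It has distribution $F$ with a continuous density $f>0$ on $T=[t_1,t_2]$. The passive action pays $0$ and the active action pays
\[
v(q,t)=\alpha(q)t+\gamma(q),
\]
where $\alpha$ and $\gamma$ are linearly independent elements of $L^1(G)$.\footnote{Otherwise $v(q,t)=\xi(q)\ell(t)$ with $\ell$ affine. Every experiment is then worth $|\ell(t)|$ times a number that does not depend on $t$. This is the sale of a single good, so a posted price for full information is optimal.}
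We use this formula for all real $t$ and write $v(t)=\Ex\,v(q,t)$. We say there are \emph{no ties} if, for each real $\theta$, $v(q,\theta)\neq0$ almost surely. Ties are allowed unless stated otherwise.

\subsection{Mechanism Space and the Revelation Principle}

The seller may use any sequential mechanism, that is, a finite game of messages, disclosures and transfers which the buyer is free to leave. When $q$ and $t$ are independent, its revenue is matched by a menu of experiments with upfront prices \citep{BKP,LSX}. Each experiment can also be replaced by a recommendation of the action it induces \citep{BBS}. Neither reduction uses the form of $v$.

A \emph{mechanism} is therefore a pair $(\pi,p)$. Type $t$ pays $p(t)$ and is told to take the active action with probability $\pi(q,t)$. His utility is $u(t)=\Ex[\pi(q,t)v(q,t)]-p(t)$. The mechanism is \emph{feasible} if, for all $t,t'\in T$,
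\begin{align*}
u(t)&\ge\max\{v(t),0\},\\
u(t)&\ge\max\big\{\Ex[\pi(q,t')v(q,t)],\ \Ex[(1-\pi(q,t'))v(q,t)],\ v(t),\ 0\big\}-p(t').
\end{align*}
In the second line the buyer obeys, reverses, or ignores the recommendation. Let $\Rev^*$ be the supremum of $\int p\dd F$ over feasible mechanisms.

\subsection{Formulating the Optimal Pricing Problem}

\textbf{Coordinates of an experiment.} Give an experiment $\pi(\cdot)$ the coordinates $(s,b)=\Ex[(\pi-\frac12)(\alpha,\gamma)]$. Type $t$ earns $\frac12v(t)+(st+b)$ by obeying it and $\frac12v(t)-(st+b)$ by reversing it. The set $Z$ of all coordinates is convex and symmetric about the origin. It is compact, by weak* compactness of the set of experiments. Put
\[
A=\tfrac12\Ex|\alpha|,\qquad h(\theta)=\tfrac12\Ex|v(q,\theta)|=\max_{(s,b)\in Z}(s\theta+b).
\]
Linear independence gives $A>0$ and $h>0$. The function $h$ is convex with asymptotic slopes $\pm A$, and the triangle inequality gives
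\begin{equation}\label{eq:tri}
h(\theta)+h(\theta')\ge A|\theta-\theta'|.
\end{equation}
The upper boundary of $Z$ is the continuous concave function
\[
\psi(s)=\inf_{\theta\in\RR}\{h(\theta)-s\theta\},\qquad s\in[-A,A].
\]
For $|s|<A$, let $\vartheta(s)$ be the least $\theta$ with $s\in\partial h(\theta)$, and set $\vartheta(\pm A)=\pm\infty$. Then $\vartheta$ is non-decreasing and $\psi'=-\vartheta$ almost everywhere. The experiments $\pi\equiv0$ and $\pi\equiv1$ have coordinates $\pm(s_0,b_0)$, where we take $s_0\ge0$. Thus $\frac12|v(t)|=|s_0t+b_0|$.

\textbf{Centered utilities.} We work with $w=u-\frac12v$. Let $\cW$ be the set of convex $A$-Lipschitz functions on $\RR$ that are affine on $(-\infty,t_1]$ and on $[t_2,\infty)$. To \emph{trim} a convex function is to keep it on $T$ and continue it affinely, with no kink at $t_1$ or $t_2$. This can only lower it outside $T$.

For $w\in\cW$, let $s_w(t)$ be the right derivative at $t\in[t_1,t_2)$ and the left derivative at $t_2$. The \emph{menu of $w$} offers type $t$ an experiment with coordinates $(s_w(t),\psi(s_w(t)))$ at the price
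\[
p_w(t)=\psi(s_w(t))+t\,s_w(t)-w(t).
\]
As a function of the buyer's true type, the centered utility from buying and obeying this entry is a tangent to $w$ at $t$.

\textbf{The optimization problem.} For $S\subseteq\RR\times T$, let $\cP(S)$ be the following program over $w\in\cW$:
\begin{align}
\text{maximize}\quad&\Rev(w)=\int_Tp_w\dd F\notag\\
\text{subject to}\quad&w(t)\ge\tfrac12|v(t)|&&\text{for }t\in T,\label{eq:IR}\\
&\Delta_w(x,y):=2h\big(\tfrac{x+y}2\big)-w(x)+w(y)\ge0&&\text{for }(x,y)\in S.\label{eq:R}
\end{align}
The objective is concave and the constraints are affine in $w$. Trimming preserves feasibility and revenue. We use three choices of $S$:
\[
\Sall=\RR\times T,\qquad \Send=\big(\RR\setminus(t_1,t_2)\big)\times T,\qquad\emptyset .
\]
Lemma~\ref{lem:feasible} shows that $\cP(\Sall)$ is the seller's problem. The program $\cP(\emptyset)$ ignores reversals; call its value $\Rev_0$.

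\section{The Optimal Mechanism}

\begin{definition}[\textbf{Threshold Mechanisms}]
An experiment has \emph{pivot} $\theta\in\RR$ if, almost surely, it recommends the active action when $v(q,\theta)>0$ and the passive action when $v(q,\theta)<0$. A mechanism is a \emph{threshold mechanism with pivot $\theta(\cdot)$} if the experiment of almost every type $t$ has pivot $\theta(t)$.
\end{definition}

For $v=\alpha(t+\beta)$ with $\alpha>0$, pivot $\theta$ is the threshold $-\theta$ on $\beta$. In coordinates,
\begin{equation}\label{eq:pivot}
\text{the experiment has pivot }\theta\iff s\theta+b=h(\theta)\iff b=\psi(s)\text{ and }s\in\partial h(\theta).
\end{equation}

\begin{definition}[\textbf{Virtual Values with a Variable Weight}]
A \emph{multiplier} is a pair $(\Lambda,\Gamma)$, where $\Lambda$ is a probability measure on $T$ and $\Gamma$ is a finite non-negative measure on pairs $(x,y)\in\RR\times T$ with $\int|x|\dd\Gamma<\infty$. Its \emph{weight} and \emph{virtual value} are
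\[
C(t)=\Lambda((-\infty,t])+\Gamma\{y\le t\}-\Gamma\{x\le t\},\qquad
\phi_C(t)=t-\frac{C(t)-F(t)}{f(t)}.
\]
\end{definition}

\textbf{Ironing.} For $z\in[0,1]$ let
\[
R(z)=\int_{t_1}^{F^{-1}(z)}\phi_C\dd F,\qquad e_1=\int(t_1-x)_+\dd\Gamma,\qquad e_2=\int(x-t_2)_+\dd\Gamma .
\]
Lower $R(0)$ by $e_1$ and $R(1)$ by $e_2$, and let $L$ be the largest convex function below the result. It is Lipschitz and passes through the two lowered endpoints. The ironed virtual value is $\phi^+_{\Lambda,\Gamma}(t)=L'(F(t))$, using the right derivative. For a constant $c\in\RR$, we write $\phi_c^+$ for the usual ironing of $\phi_c$, which is this construction with $C\equiv c$ and $e_1=e_2=0$. Define
\[
D(\Lambda,\Gamma)=\int_Th\big(\phi^+_{\Lambda,\Gamma}(t)\big)\dd F(t)-\frac12\int_T|v(t)|\dd\Lambda(t)+2\int h\Big(\frac{x+y}2\Big)\dd\Gamma(x,y).
\]

\begin{theorem}[\textbf{Characterization of Optimal Mechanisms}]\label{thm:main}
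Under the assumptions of Section~\ref{sec:setup}, the following hold.
\begin{enumerate}
\item An optimal mechanism exists. The functional $D$ is convex and attains its minimum, and $\Rev^*=\min D$.
\item Let $(\Lambda,\Gamma)$ be any minimizer. Every optimal mechanism is a threshold mechanism with pivot $\phi^+_{\Lambda,\Gamma}$ and payments
\begin{equation}\label{eq:pay}
p(t)=\Ex[\pi(q,t)v(q,t)]-\max_{a\in T}\Big\{\max\{v(a),0\}+\int_a^t\Ex[\pi(q,x)\alpha(q)]\dd x\Big\}.
\end{equation}
For $\Gamma$-almost every $(x,y)$ with $x\in T$, the experiment of type $x$ has pivot $(x+y)/2$, and type $y$ is indifferent to buying and reversing it.
\item For some minimizer, $\Lambda$ is supported on at most two points and $\Gamma$ is antitone: $(x-x')(y-y')\le0$ for any two points of its support.
\end{enumerate}
\end{theorem}

Either of the next two conditions leads to a closed form.

\begin{definition}[\textbf{Aligned Payoffs}]
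Payoffs are \emph{aligned} if there is no experiment $\pi$ for which the affine functions $t\mapsto\Ex[\pi(q)v(q,t)]$ and $t\mapsto\Ex[(1-\pi(q))v(q,t)]$ each have a zero in $T$ and have slopes of strictly opposite signs.
\end{definition}

This holds if $\alpha\ge0$. It also holds if $v(\cdot,t^*)$ has one sign for some $t^*\notin T$. An example is $v(q,t)=qt-2$ with $t_1>0$ and $q$ of either sign.

\begin{definition}[\textbf{Power-Rate Condition}]
The distribution $F$ satisfies the \emph{power-rate condition} if, for each $y\in T$, the function $J_y(x)=F(x)+\frac12(x-y)f(x)$ is non-decreasing on $T$.
\end{definition}

For differentiable $f$ this reads $3f(x)+(x-y)f'(x)\ge0$. It covers uniform densities, densities with $|f'|/f\le3/(t_2-t_1)$, and $f\propto t^{-a}$ with $0\le a\le3$ and $t_1>0$.

For $\rho\in[s_0,A]$, $\lambda\in[0,1]$ and $\mu\ge0$, put
\[
(r_0,\dots,r_4)=(-A,-\rho,-s_0,s_0,\rho),\qquad(c_1,\dots,c_4)=(0,\ \mu,\ \mu+\lambda,\ \mu+1),
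\]
and define
\begin{align}
\theta_{\rho,\lambda,\mu}(t)&=\max_{1\le j\le4}\min\{\phi^+_{c_j}(t),\ \vartheta(r_j)\},\label{eq:closed}\\
\Pi(\theta,c)&=\max_{\tau\in T}\ (\tau-\theta)(c-F(\tau)),\label{eq:Pi}\\
\Phi(\rho,\lambda,\mu)&=\lambda[\psi(-s_0)+b_0]+(1-\lambda)[\psi(s_0)-b_0]+\mu[\psi(\rho)+\psi(-\rho)]\notag\\
&\qquad+\sum_{j=1}^4\int_{r_{j-1}}^{r_j}\Pi(\vartheta(r),c_j)\dd r.\notag
\end{align}
The function $\Phi$ is concave in $\rho$ and convex in $(\lambda,\mu)$ by Lemma~\ref{lem:tariff}.

\begin{theorem}[\textbf{Closed Form}]\label{thm:closed}
Under the assumptions of Section~\ref{sec:setup}, $\Rev_0=\min_\lambda\Phi(A,\lambda,0)$. Moreover:
\begin{enumerate}
\item If $\Rev^*=\Rev_0$, every optimal mechanism has pivot $\theta_{A,\lambda,0}$, where $\lambda$ is any minimizer. This case applies for every $F$ when payoffs are aligned.
\item Suppose $\Rev^*<\Rev_0$ and $F$ satisfies the power-rate condition. Then all solutions of $\cP(\emptyset)$ violate \eqref{eq:R} on one and the same of the rays $x\ge t_2$ and $x\le t_1$, and satisfy it on the other. Replacing $(t,\alpha)$ by $(-t,-\alpha)$ if necessary, let the violation be on $x\ge t_2$. Then
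\[
\Rev^*=\min_{\lambda\in[0,1],\ \mu\ge0}\ \max_{\rho\in[s_0,A]}\Phi(\rho,\lambda,\mu).
\]
For any minimizer $(\lambda,\mu)$, every optimal mechanism has pivot $\theta_{\rho,\lambda,\mu}$ for some maximizer $\rho$. This maximizer is unique if there are no ties.
\end{enumerate}
In both cases the payments are given by \eqref{eq:pay}.
\end{theorem}

\begin{remark}
If $\alpha\ge0$, then $s_0=A$ and \eqref{eq:closed} reduces to $\phi_\lambda^+$. Without ties, the derivative of $\Phi(A,\lambda,0)$ is $v(t_2)-[u(t_2)-u(t_1)]$. The cases $\lambda=1$, $\lambda=0$ and $0<\lambda<1$ give the three mechanisms in Theorem~1 of \citet{LSX}.
\end{remark}

\begin{remark}
Without ties, the pivot and \eqref{eq:pay} determine the mechanism for almost every type. The proof then shows that $\cP(\emptyset)$ has a unique trimmed solution, whose pivot is $\theta_{A,\lambda,0}$. One decides between the two cases of Theorem~\ref{thm:closed} by testing \eqref{eq:R} on it. With ties, the pivot leaves the recommendation open in tied states, and not every way of breaking ties is optimal.
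\end{remark}

\subsection{An Example}

Let $q=(\varepsilon,\zeta)$, where $\varepsilon$ is a fair sign and $\zeta$ is independent and uniform on $[-2,2]$. Let $v(q,t)=2\varepsilon(t-\zeta)$, with $t$ uniform on $[-47,21]$. Then
\[
A=1,\quad s_0=b_0=0,\quad\vartheta(r)=2r\ \ (|r|<1),\quad\psi(r)=1-r^2,\quad\phi_c(t)=2t+47-68c.
\]
If reversals are ignored, the highest types pay $11$ to be told to act when $\varepsilon=1$. The lowest types pay $24$ to be told to act when $\varepsilon=-1$. This is the same information at two prices, and \eqref{eq:R} fails at $(47,-47)$. Case 2 of Theorem~\ref{thm:closed} applies. For $\mu\le\frac14$,
\[
\Phi=1+2\mu(1-\rho^2)+\int_\rho^1\frac{(47-2r)^2}{272}\dd r+\int_0^\rho\frac{(47-68\mu-2r)^2+(21+68\mu-2r)^2}{272}\dd r.
\]
Both partial derivatives vanish at $\rho=\frac12$, $\mu=\frac5{34}$, so this is a saddle point. The optimal pivot is
\[
\max\big\{\min\{2t+47,-1\},\ \min\{2t+37,0\},\ \min\{2t-31,1\}\big\}.
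\]
It uses the weights $0$, $\frac5{34}$ and $\frac{39}{34}$. The highest types would like a pivot of at least $2$, but the seller stops at $1$ to make their advice less useful to the low types.

\subsection{The Need for a Variable Weight}

Beyond the power-rate condition, finitely many weights may not suffice, even for a log-concave density. The proof is in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Let $\kappa>3$ and $f(t)\propto e^{-t}$ on $T=[0,\kappa]$, so that $\kappa f(x)+(x-y)f'(x)\ge0$ for all $x,y\in T$. There is an affine payoff for which every pivot of every optimal mechanism equals $t/2$ almost everywhere on $(3,\kappa)$. For each constant $c$, this agrees with $\phi_c^+$ only on a null subset of $(3,\kappa)$. In particular, neither \eqref{eq:closed} nor its reflection is optimal.
\end{proposition}

\section{Proof of the Main Theorems}

We first show that $\cP(\Sall)$ is the seller's problem. Its dual gives Theorem~\ref{thm:main}. For Theorem~\ref{thm:closed}, the main step is to show that under the power-rate condition a single reversal constraint suffices.

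\subsection{Useful Properties of Feasible Mechanisms}

\begin{lemma}[\textbf{Characterization of Feasible Mechanisms}]\label{lem:feasible}
\leavevmode
\begin{enumerate}
\item If $(\pi,p)$ is feasible, then $w=u-\frac12v$, trimmed, is feasible for $\cP(\Sall)$. For almost every $t$, the coordinates $(s,b)$ of $\pi(\cdot,t)$ satisfy $s=w'(t)$ and $p_w(t)-p(t)=\psi(s)-b\ge0$.
\item Each of the three programs has a solution. Every solution of $\cP(\Sall)$ or $\cP(\emptyset)$ has $p_w\ge0$ on $T$.
\item The menu of any solution of $\cP(\Sall)$ is a feasible mechanism. Hence this program has value $\Rev^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with two observations. First, for a set $M\subseteq Z\times\RR$ of priced experiments, let
\[
w_M(x)=\sup_{(s,b,p)\in M}\{|sx+b|-p\}.
\]
When finite, this function is convex and $A$-Lipschitz. It satisfies \eqref{eq:R} everywhere, because
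\[
|sx+b|-|sy+b|\le|s(x+y)+2b|\le2h\big(\tfrac{x+y}2\big).
\]
Second, let $w\in\cW$ satisfy \eqref{eq:R} on $\Sall$, and let $(s,\psi(s),p)$ be an entry of its menu. For $y\in T$ and $\theta\in\RR$,
\[
s(2\theta-y)+\psi(s)-p\le w(2\theta-y)\le w(y)+2h(\theta).
\]
Subtract $2s\theta$ and take the infimum over $\theta$. This gives
\begin{equation}\label{eq:norev}
w(y)\ge-sy-\psi(s)-p,
\end{equation}
so no type gains by reversing the entry.

\emph{Part 1.} Let $M$ be the set of entries of the mechanism. Feasibility gives \eqref{eq:IR} and $w=w_M$ on $T$, so the first observation applies. The line $x\mapsto sx+b-p(t)$ supports $w$ at $t$. Hence $s=w'(t)$ at interior points of differentiability, and the formula for $p_w-p$ follows.

\emph{Part 2.} Large constants are feasible. A maximizing sequence is $A$-Lipschitz and non-negative on $T$. It is bounded above on $T$, since its revenue is bounded below. A subsequence therefore converges locally uniformly to a feasible $w$. By convexity the derivatives converge almost everywhere, so the revenues converge.

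Now let $w$ solve $\cP(\Sall)$ or $\cP(\emptyset)$. As in \citet{LSX}, we delete the entries with negative prices. Let $M$ be the closure of the remaining entries, together with $(s_0,b_0,0)$ and $(-s_0,-b_0,0)$. For $\cP(\Sall)$ put $\tilde w=w_M$. For $\cP(\emptyset)$ use the same formula without the absolute value. After trimming, $\tilde w$ is feasible for the same program.

We have $\tilde w\le w$ on $T$, by convexity, \eqref{eq:IR} and, in the first case, \eqref{eq:norev}. Equality holds where $p_w\ge0$, so $p_{\tilde w}=p_w$ at almost all such points. Also $p_{\tilde w}\ge0$ almost everywhere: $M$ is compact, and the argument of Part 1 applies to a maximizing entry, reversed if necessary. Thus $\Rev(\tilde w)\ge\int(p_w)_+\dd F$, and optimality gives $p_w\ge0$ almost everywhere. This extends to all of $T$, since $p_w$ is right-continuous on $[t_1,t_2)$ and left-continuous at $t_2$.

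\emph{Part 3.} Obeying another entry is unprofitable by convexity. Reversing an entry is unprofitable by \eqref{eq:norev}, and ignoring one by \eqref{eq:IR} and $p_w\ge0$. Part 1 shows that no mechanism earns more.
\end{proof}

Consequently, the trimmed utility $w$ of an optimal mechanism solves $\cP(\Sall)$, and $b=\psi(w'(t))$ for almost every type. By \eqref{eq:pivot},
\begin{equation}\label{eq:suffices}
\text{an optimal mechanism has pivot $\theta(\cdot)$ if $w'(t)\in\partial h(\theta(t))$ for almost every $t$.}
\end{equation}

\subsection{Deriving the Optimal Mechanism for General Distributions}

The Lagrangian of a multiplier $(\Lambda,\Gamma)$ is
\[
\cL(w)=\Rev(w)+\int\big(w-\tfrac12|v|\big)\dd\Lambda+\int\Delta_w\dd\Gamma .
\]

\begin{lemma}[\textbf{Existence of Multipliers}]\label{lem:mult}
For each $S\in\{\Sall,\Send,\emptyset\}$ there is a multiplier, with $\Gamma$ concentrated on $S$, such that $\sup_{\cW}\cL$ equals the value of $\cP(S)$.
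\end{lemma}

\begin{proof}
We use the following case of the multiplier theorem \citep[Section 8.3, Theorem 1]{Lue}. Suppose a concave function is maximized over a convex set subject to $g(w)\ge0$, where $g$ is an affine map into the continuous functions on a compact metric space. If the value is finite and some $g(w)$ is strictly positive, then there is a finite non-negative measure whose Lagrangian has that value as its supremum.

Take the closure of $S$ in $[-\infty,\infty]\times T$. Let $\sigma_1,\sigma_2$ be the slopes of $w$ on the left and right rays. The function $\Delta_w/(1+|x|)$ extends continuously, with values $A+\sigma_1$ at $x=-\infty$ and $A-\sigma_2$ at $x=+\infty$. Since $h>0$ and $A>0$, a large constant $w$ makes this function and $w-\frac12|v|$ strictly positive. The theorem therefore applies.

The constraints at $x=\pm\infty$ hold on all of $\cW$, so deleting the mass there cannot raise the Lagrangian. Its supremum still cannot fall below the value of the program. Dividing the remaining measure on $S$ by $1+|x|$ gives $\Gamma$. Finally, adding a constant $a$ to $w$ changes the Lagrangian by $a(\Lambda(T)-1)$, so $\Lambda(T)=1$.
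\end{proof}

\begin{lemma}[\textbf{Ironing}]\label{lem:iron}
Fix a multiplier. Write $\phi^+=\phi^+_{\Lambda,\Gamma}$ and $N(t)=e_1+\int_{t_1}^t(\phi_C-\phi^+)\dd F$. For all $w\in\cW$,
\begin{equation}\label{eq:gap}
D(\Lambda,\Gamma)-\cL(w)=\int_T\big[h(\phi^+)-w'\phi^+-\psi(w')\big]\dd F+\int_{[t_1,t_2]}N\dd w'.
\end{equation}
Both integrands are non-negative, and $\max_{\cW}\cL=D(\Lambda,\Gamma)$.
\end{lemma}

\begin{proof}
The terms of $\cL$ that involve values of $w$ add up to $\int w\dd(C-F)$. This signed measure has mass zero and a finite first moment. We have $F-C=\Gamma\{x\le t\}$ for $t<t_1$ and $F-C=-\Gamma\{x>t\}$ for $t>t_2$. With $\sigma_1,\sigma_2$ as above,
\[
\int w\dd(C-F)=\int_\RR w'(F-C)\dd t=\int_Tw'(F-C)\dd t+e_1\sigma_1-e_2\sigma_2 .
\]
Therefore
\[
D-\cL(w)=\int_T\big[h(\phi^+)-w'\phi_C-\psi(w')\big]\dd F-e_1\sigma_1+e_2\sigma_2 .
\]
By construction $N=(R-L)\circ F\ge0$, with $N(t_1)=e_1$ and $N(t_2)=e_2$. Integration by parts gives
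\[
\int_Tw'(\phi_C-\phi^+)\dd F=e_2\sigma_2-e_1\sigma_1-\int_{[t_1,t_2]}N\dd w',
\]
which proves \eqref{eq:gap}. The first integrand is non-negative by the definition of $\psi$.

Take a trimmed $w$ whose derivative on $(t_1,t_2)$ is the right derivative of $h$ at $\phi^+(t)$. The first integral vanishes. So does the second, because $w$ has no kink at $t_1$ or $t_2$ and $\phi^+$ is locally constant at interior points where $N>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:iron}, $D$ is a maximum of affine functions of the multiplier, so it is convex. Every feasible $w$ has $\Rev(w)\le\cL(w)\le D$. Part 1 now follows from Lemmas~\ref{lem:feasible} and~\ref{lem:mult}.

For Part 2, let $w$ come from an optimal mechanism. Then $\Rev(w)=\cL(w)=D$. By \eqref{eq:gap}, $w'\in\partial h(\phi^+)$ almost everywhere, and \eqref{eq:suffices} gives the pivot. We have $u'(t)=\Ex[\pi(q,t)\alpha(q)]$ almost everywhere. Participation binds for some type, since otherwise all prices could be raised. These two facts give \eqref{eq:pay}.

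Also $\Delta_w(x,y)=0$ for $\Gamma$-almost every pair. If $x\in T$ has entry $(s,b,p)$ and $m=(x+y)/2$, then
\[
2h(m)=w(x)-w(y)\le(sx+b-p)-(-sy-b-p)=2(sm+b)\le2h(m).
\]
Equality throughout gives the indifference of $y$ and the pivot $m$.

For Part 3, note that $w-\frac12|v|$ is convex on each of $\{s_0t+b_0<0\}$ and $\{s_0t+b_0\ge0\}$. Move the mass of $\Lambda$ on each set to its mean. By Jensen's inequality this does not raise $\cL(w)$ for any $w$, so it does not raise $D$. Next, $C$, $e_1$ and $e_2$ depend on $\Gamma$ only through its marginals. Among couplings of two marginals with finite means, the antitone one minimizes the integral of a convex Lipschitz function of $x+y$ \citep{Tch}. We may replace $\Gamma$ by that coupling.
\end{proof}

\subsection{Deriving the Closed Form}

We now describe a menu by the price it charges for each slope. For $w\in\cW$ and $r\in[-A,A]$, let
\[
k(r)=\max_{t\in T}\{rt-w(t)\},\qquad P(r)=\psi(r)+k(r),
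\]
and let $\tau(r)$ be the least maximizer. Then $p_w(t)=P(s_w(t))$. The function $P$ is absolutely continuous with $P'=\tau-\vartheta$. For almost every $r$, the probability that $s_w(t)\le r$ is $F(\tau(r))$. Let $\nu$ be a signed measure of mass one on $[-A,A]$ with distribution function $c(\cdot)$. Integration by parts gives
\begin{equation}\label{eq:tariff}
\Rev(w)=\int P\dd\nu+\int_{-A}^A\big(\tau(r)-\vartheta(r)\big)\big(c(r)-F(\tau(r))\big)\dd r.
\end{equation}

Given $(\rho,\lambda,\mu)$, let $\cW_\rho$ be the set of trimmed $w\in\cW$ with slopes at most $\rho$, and define
\begin{equation}\label{eq:T}
\cT(w)=\Rev(w)+\lambda[b_0-k(-s_0)]+(1-\lambda)[-b_0-k(s_0)]+\mu[2\psi(\rho)+k(\rho)-k(-\rho)].
\end{equation}
The first two brackets are the minima over $T$ of $w(t)+(s_0t+b_0)$ and $w(t)-(s_0t+b_0)$.

\begin{lemma}\label{lem:tariff}
The maximum of $\cT$ over $\cW_\rho$ is $\Phi(\rho,\lambda,\mu)$, and every maximizer has $w'(t)\in\partial h(\theta_{\rho,\lambda,\mu}(t))$ almost everywhere. The function $\Phi$ is convex in $(\lambda,\mu)$ and concave in $\rho$. It is strictly concave in $\rho$ if $\mu>0$ and there are no ties.
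\end{lemma}

\begin{proof}
Apply \eqref{eq:tariff} with $\nu=\lambda\delta_{-s_0}+(1-\lambda)\delta_{s_0}+\mu(\delta_{-\rho}-\delta_\rho)$. Then $c(r)=c_j$ on $(r_{j-1},r_j)$. For $r>\rho$ we have $c(r)=1$ and $\tau(r)=t_2$, so the integrand vanishes. It follows that $\cT(w)\le\Phi$. Equality holds exactly when $\tau(r)$ attains $\Pi(\vartheta(r),c(r))$ for almost every $r<\rho$.

The objective in \eqref{eq:Pi} has increasing differences in $(\tau,\theta)$ and in $(\tau,c)$. Its least and greatest maximizers are therefore non-decreasing in $\theta$ and $c$. Write $\hat\tau(\theta,c)$ for the least one. Since $c_1\le\dots\le c_4$, the function $\hat\tau(\vartheta(r),c(r))$ is non-decreasing on $(-A,\rho)$. Equality is thus attained by a trimmed $w$ with
\[
w'(t)=-A+\big|\{r\in(-A,\rho):\hat\tau(\vartheta(r),c(r))\le t\}\big|\qquad\text{on }(t_1,t_2),
\]
where $|\cdot|$ is Lebesgue measure.

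The objective in \eqref{eq:Pi} has derivative $f(\tau)(\theta-\phi_c(\tau))$. So for any maximizer, $z=F(\tau)$ minimizes $R(z)-\theta z$, and hence $L(z)-\theta z$, where $R$ and $L$ are formed with the constant weight $c$. Thus all maximizers are at most $t$ if $\phi_c^+(t)>\theta$, and at least $t$ if $\phi_c^+(t)<\theta$.

Let $w$ maximize $\cT$. Fix an interior $t$ where $w$ is differentiable, and put $\theta^*=\theta_{\rho,\lambda,\mu}(t)$. Write $\partial h(\theta^*)=[a,a']$. The following hold for almost every $r$.
\begin{itemize}
\item If $-A<r<a$, then $\vartheta(r)<\theta^*$. For the index $j$ attaining \eqref{eq:closed}, we get $r<r_j$ and $\vartheta(r)<\phi^+_{c_j}(t)$. Since $c(r)\le c_j$, it follows that $\tau(r)\le t$. Hence $w'(t)\ge r$.
\item If $a'<r<\rho$, then $\vartheta(r)>\theta^*$. Take $j$ with $r\in(r_{j-1},r_j)$. Since $\vartheta(r_j)>\theta^*$, we must have $\phi^+_{c_j}(t)\le\theta^*<\vartheta(r)$. Hence $\tau(r)\ge t$ and $w'(t)\le r$.
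\end{itemize}
Together with $-A\le w'(t)\le\rho$, these give $w'(t)\in[a,a']$.

Convexity in $(\lambda,\mu)$ holds because $\Pi$ is convex in $c$. The envelope theorem gives $\Pi(\theta,\mu)-\Pi(\theta,0)=\int_0^\mu(\hat\tau(\theta,c)-\theta)\dd c$. Now $\Phi$ is absolutely continuous in $\rho$, and almost everywhere
\[
\partial_\rho\Phi=\Pi(\vartheta(\rho),1+\mu)-\mu\vartheta(\rho)+\int_0^\mu\hat\tau(\vartheta(-\rho),c)\dd c.
\]
Each of the three terms is non-increasing in $\rho$. Without ties, $h$ is differentiable and $\vartheta$ is strictly increasing, so the second term is strictly decreasing when $\mu>0$.
\end{proof}

The next lemma is the only place where the power-rate condition is used. It raises every price that invites a reversal to the level that deters it, and shows that this loses no revenue.

\begin{lemma}[\textbf{Price Floor}]\label{lem:floor}
Under the power-rate condition, $\cP(\Send)$ has value $\Rev^*$.
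\end{lemma}

\begin{proof}
Let $w$ be feasible for $\cP(\Send)$. We construct $\tilde w$ feasible for $\cP(\Sall)$ with at least the same revenue. Put
\[
B(x)=\min_{y\in T}\big\{w(y)+2h\big(\tfrac{x+y}2\big)\big\}.
\]
This function is convex and $A$-Lipschitz, and $w\le B$ outside $(t_1,t_2)$. Let $\tilde w$ be the largest convex function on $T$ below $\min\{w,B\}$, trimmed.

\emph{Step 1: $\tilde w\in\cW$ and $\tilde w\le B$ on $\RR$.} Let $\sigma\le A$ be the larger of the right derivatives of $w$ and $B$ at $t_2$, and let $\ell(x)=w(t_2)+\sigma(x-t_2)$. On $T$ we have $\ell\le\min\{w,B\}$. So $\ell\le\tilde w$ there, with equality at $t_2$, and the left derivative of $\tilde w$ at $t_2$ is at most $\sigma$. For $x\ge t_2$, the line $\ell$ either equals $w$ or lies below the tangent to $B$ at $t_2$. Hence $\tilde w\le\ell\le B$ on this ray. The argument at $t_1$ is symmetric.

\emph{Step 2: feasibility.} With $m=(x+y)/2$,
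\[
\tfrac12|v(x)|\le\tfrac12|v(y)|+|v(m)|\le w(y)+2h(m).
\]
So the convex function $\frac12|v|$ lies below $\min\{w,B\}$ on $T$, and $\tilde w$ satisfies \eqref{eq:IR}. Next, for $y\in T$ let
\[
O(y)=\sup_{x\in\RR}\big\{\tilde w(x)-2h\big(\tfrac{x+y}2\big)\big\}=\sup_{\theta\in\RR}\{\tilde w(2\theta-y)-2h(\theta)\}.
\]
The second form shows that $O$ is convex. Step 1 gives $O\le w$. For every $y'\in T$, inequality \eqref{eq:tri} gives
\[
\tilde w(x)\le w(y')+A|x-y'|\le w(y')+2h\big(\tfrac{y+y'}2\big)+2h\big(\tfrac{x+y}2\big),
\]
so also $O\le B$. Therefore $O\le\tilde w$ on $T$, which is \eqref{eq:R} on $\Sall$.

\emph{Step 3: revenue.} Let $k_B(r)=\max_{x\in T}\{rx-B(x)\}$, and let $\tilde k,\tilde\tau$ belong to $\tilde w$. Then $\tilde k=\max\{k,k_B\}$. At $r=\pm A$ the maxima are attained at endpoints of $T$, where $w\le B$. So $\tilde k(\pm A)=k(\pm A)$.

Fix $|r|<A$ and put $y=\tau(-r)$. For $x=2\theta-y'$ we have
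\[
rx-w(y')-2h(\theta)=2[r\theta-h(\theta)]+[-ry'-w(y')].
\]
Hence the concave function $rx-B(x)$ is maximized over $\RR$ at $\xi=2\vartheta(r)-y$. It is maximized over $T$ at the point $\tau_B(r)$ of $T$ nearest to $\xi$. Thus $\tilde\tau(r)\in\{\tau(r),\tau_B(r)\}$ almost everywhere.

Set $c_B(r)=J_y(\tau_B(r))$. As $r$ increases, $y$ does not increase and $\tau_B$ does not decrease. Since $J_y(x)$ is decreasing in $y$ and non-decreasing in $x$, the bounded function $c_B$ is non-decreasing. Moreover,
\[
\frac{\mathrm d}{\mathrm dx}\Big[(x-\vartheta(r))(c_B(r)-F(x))\Big]=J_y(\tau_B(r))-J_y(x)+\tfrac12f(x)(\xi-x).
\]
On $T$ this is non-negative for $x<\tau_B(r)$ and non-positive for $x>\tau_B(r)$. So $\tau_B(r)$ attains $\Pi(\vartheta(r),c_B(r))$, and almost everywhere
\[
(\tau-\vartheta)F(\tau)-(\tilde\tau-\vartheta)F(\tilde\tau)\ge c_B\,(\tau-\tilde\tau).
\]
Now use \eqref{eq:tariff} with $\nu=\delta_A$ and integrate by parts:
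\[
\Rev(\tilde w)-\Rev(w)\ge\int_{-A}^Ac_B\,(k-\tilde k)'\dd r=\int_{(-A,A)}(\tilde k-k)\dd c_B\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
We first compare the two Lagrangians. Take a multiplier with $\Gamma=\mu\delta_{(x,y)}$, where $x\ge t_2$ and $\mu\ge0$, and put $\lambda=\Lambda\{s_0t+b_0<0\}$. The two participation terms in \eqref{eq:T} sum to at most $\int(w-\frac12|v|)\dd\Lambda$. For $w\in\cW_\rho$,
\[
k(\rho)=\rho t_2-w(t_2)\le\rho x-w(x),\qquad-k(-\rho)\le\rho y+w(y).
\]
Since $2\psi(\rho)+\rho(x+y)\le2h(\frac{x+y}2)$, the last bracket in \eqref{eq:T} is at most $\Delta_w(x,y)$. Thus $\cT\le\cL$ on $\cW_\rho$, and Lemma~\ref{lem:tariff} gives
\begin{equation}\label{eq:compare}
\Phi(\rho,\lambda,\mu)\le\sup_{\cW}\cL\qquad\text{for all }\rho\in[s_0,A].
\end{equation}

\emph{The value $\Rev_0$ and Case 1.} Lemma~\ref{lem:mult} with $S=\emptyset$ and \eqref{eq:compare} give $\Phi(A,\lambda,0)\le\Rev_0$ for some $\lambda$. For every $\lambda$, a trimmed solution $w$ of $\cP(\emptyset)$ has $\Rev_0\le\cT(w)\le\Phi(A,\lambda,0)$. This proves the formula for $\Rev_0$. It also shows that $w$ maximizes $\cT$ whenever $\lambda$ is a minimizer. If $\Rev^*=\Rev_0$, the utility of every optimal mechanism is such a $w$. Lemma~\ref{lem:tariff} and \eqref{eq:suffices} then give the pivot.

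Suppose payoffs are aligned, and take the menu of a solution of $\cP(\emptyset)$. Its prices are non-negative. By participation, the experiment $\pi$ of type $t$ satisfies
\[
\Ex[\pi v(q,t)]\ge0\ge\Ex[(1-\pi)v(q,t)].
\]
If type $y$ gained by reversing it, then $\Ex[(1-\pi)v(q,y)]>\max\{v(y),0\}$, and so
\[
\Ex[\pi v(q,y)]<0<\Ex[(1-\pi)v(q,y)].
\]
This contradicts alignment. The menu is therefore feasible, and $\Rev^*=\Rev_0$.

\emph{Case 2: one constraint suffices.} By Lemmas~\ref{lem:mult} and~\ref{lem:floor}, some multiplier with $\Gamma$ on $\Send$ has $\cL\le\Rev^*$ on $\cW$. Each $w\in\cW$ is affine on both rays, so $\Delta_w$ is convex on each component of $\Send$. By Jensen's inequality we may move the mass of $\Gamma$ on each component to its mean. This leaves at most two atoms.

For $x_1\le t_1$, $x_2\ge t_2$ and $y_1,y_2\in T$, put $m_i=(x_i+y_i)/2$. Then
\[
w(x_2)-w(y_1)+w(x_1)-w(y_2)\le A(x_2-y_1)+A(y_2-x_1)=2A(m_2-m_1).
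\]
Together with \eqref{eq:tri}, this yields
\begin{equation}\label{eq:sum}
\Delta_w(x_1,y_1)+\Delta_w(x_2,y_2)\ge0\qquad\text{for all }w\in\cW.
\end{equation}
Subtracting the smaller mass from both atoms thus does not raise $\cL$. We may assume $\Gamma=\mu\delta_{(x,y)}$.

Any solution $w_0$ of $\cP(\emptyset)$ has $\Rev(w_0)>\Rev^*\ge\cL(w_0)$. Hence $\mu>0$ and $\Delta_{w_0}(x,y)<0$. By \eqref{eq:sum}, $w_0$ satisfies every constraint on the other ray. After the reflection in the statement, $x\ge t_2$, and \eqref{eq:compare} gives
\begin{equation}\label{eq:upper}
\max_\rho\Phi(\rho,\lambda,\mu)\le\Rev^*.
\end{equation}

\emph{Case 2: the top slope.} Let $w$ be the trimmed utility of an optimal mechanism and let $\rho=s_w(t_2)$. Since $\mu>0$, we have $\Delta_w(x,y)=0$. We claim that $\rho\ge s_0$.

Let $\ell$ be the tangent to $w$ at $t_2$ and $m=(x+y)/2$. Then $\ell\le h$, because $p_w(t_2)\ge0$. Also $w(x)=\ell(x)=2\ell(m)-\ell(y)$. Using \eqref{eq:IR} at $t_2$ and at $y$,
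\[
0=\Delta_w(x,y)\ge\ell(y)+w(y)\ge(s_0-\rho)(t_2-y).
\]
If $\rho<s_0$, this forces $y=t_2$ and $w(t_2)=0$. As $w\ge0$ on $T$, we get $\rho\le0$ and $w(x)\le w(y)$. Then $\Delta_w(x,y)\ge2h(m)>0$, a contradiction.

\emph{Case 2: conclusion.} For this $w$ and $\rho$, all three brackets in \eqref{eq:T} are non-negative. The third is so by \eqref{eq:norev}, applied to the entry of $t_2$. Hence, for every $(\lambda',\mu')$ and the corresponding $\cT$,
\[
\Rev^*\le\cT(w)\le\Phi(\rho,\lambda',\mu').
\]
With \eqref{eq:upper}, this proves the min--max formula. If $(\lambda',\mu')$ is any minimizer, then $\rho$ is a maximizer and $w$ maximizes $\cT$ on $\cW_\rho$. Lemma~\ref{lem:tariff} and \eqref{eq:suffices} give the pivot. Finally $\mu'>0$, since $\Phi(A,\lambda',0)\ge\Rev_0>\Rev^*$. So the maximizer is unique when there are no ties.
\end{proof}

\section{Generalization to Correlated State and Buyer Type}\label{sec:corr}

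Suppose the active action pays $\xi(q)$ to every type, but type $t\in T\subseteq[0,1]$ holds the belief $(1-t)G_0+tG_1$. As in \citet{BBS}, restrict the seller to one-round menus with upfront prices. Let $G=(G_0+G_1)/2$, let $g_i$ be the density of $G_i$ with respect to $G$, and put
\[
v(q,t)=\xi(q)\big[(1-t)g_0(q)+tg_1(q)\big].
\]
Every use of every experiment has the same expected payoff in this model as in ours. Theorems~\ref{thm:main} and~\ref{thm:closed} therefore describe the optimal one-round menus for any state space, provided $F$ is as in Section~\ref{sec:setup} and $\xi g_0,\xi g_1$ are linearly independent in $L^1(G)$. We make no claim about sequential mechanisms here, which can earn more under correlation \citep{BKP}.

With two states and no dominant action, $\alpha=\xi(g_1-g_0)$ has one sign. Three states already allow payoffs that are not aligned. Take $\xi=(1,1,-1)$, beliefs $(\frac t2,\frac{1-t}2,\frac12)$ for $t\in[0,1]$, and $\pi=(1,0,\frac12)$. Obeying $\pi$ yields $\frac t2-\frac14$, and reversing it yields $\frac14-\frac t2$.

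\begin{thebibliography}{99}\small

\bibitem[Babaioff et al.(2012)]{BKP} M. Babaioff, R. Kleinberg and R. Paes Leme. Optimal mechanisms for selling information. \emph{ACM EC}, 2012. arXiv:1204.5519.

\bibitem[Bergemann et al.(2018)]{BBS} D. Bergemann, A. Bonatti and A. Smolin. The design and price of information. \emph{American Economic Review} 108(1), 2018.

\bibitem[Bergemann et al.(2022)]{BCVZ} D. Bergemann, Y. Cai, G. Velegkas and M. Zhao. Is selling complete information (approximately) optimal? \emph{ACM EC}, 2022. arXiv:2202.09013.

\bibitem[Cai and Velegkas(2021)]{CV} Y. Cai and G. Velegkas. How to sell information optimally: an algorithmic study. \emph{ITCS}, 2021. arXiv:2011.14570.

\bibitem[Daskalakis et al.(2017)]{DDT} C. Daskalakis, A. Deckelbaum and C. Tzamos. Strong duality for a multiple-good monopolist. \emph{Econometrica} 85(3), 2017.

\bibitem[Es\H{o} and Szentes(2007)]{ES} P. Es\H{o} and B. Szentes. The price of advice. \emph{RAND Journal of Economics} 38(4), 2007.

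\bibitem[Huang et al.(2026)]{HZZ} J. Huang, W. Zhao and R. Zhong. Selling training data. arXiv:2611.29971, 2026.

\bibitem[Jullien(2000)]{Jul} B. Jullien. Participation constraints in adverse selection models. \emph{Journal of Economic Theory} 93(1), 2000.

\bibitem[Kleiner and Manelli(2019)]{KM} A. Kleiner and A. Manelli. Strong duality in monopoly pricing. \emph{Econometrica} 87(4), 2019.

\bibitem[Kuwahara et al.(2026)]{KSY} K. Kuwahara, K. Shimizu and A. Yago. When is posted pricing optimal for selling information? arXiv:2612.03040, 2026.

\bibitem[Liu et al.(2021)]{LSX} S. Liu, W. Shen and H. Xu. Optimal pricing of information. \emph{ACM EC}, 2021. doi:10.1145/3465456.3467551.

\bibitem[Luenberger(1969)]{Lue} D. G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem[McAfee and McMillan(1988)]{MM} R. P. McAfee and J. McMillan. Multidimensional incentive compatibility and mechanism design. \emph{Journal of Economic Theory} 46(2), 1988.

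\bibitem[Myerson(1981)]{Mye} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6(1), 1981.

\bibitem[Rochet and Chon\'e(1998)]{RC} J.-C. Rochet and P. Chon\'e. Ironing, sweeping, and multidimensional screening. \emph{Econometrica} 66(4), 1998.

\bibitem[Tchen(1980)]{Tch} A. H. Tchen. Inequalities for distributions with given marginals. \emph{Annals of Probability} 8(4), 1980.

\bibitem[Wilson(1993)]{Wil} R. Wilson. \emph{Nonlinear Pricing}. Oxford University Press, 1993.

\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\textbf{The instance.} We specify a finite measure on states. Normalizing it, and multiplying payoffs by its total mass, changes no expected payoff. Let $\eta=(\kappa-3)/2$ and $\omega=\eta(\kappa+7)$. There are three kinds of states:
\begin{itemize}
\item one state of mass $\eta$, with payoff $t+1$;
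\item one state of mass $\omega$, with payoff $t-1$;
\item states $q\in[\frac32,\frac\kappa2]$ under Lebesgue measure, with payoff $q-t$.
\end{itemize}
Then $v(t)=\omega(t-\frac34)$. We have $h'=-\frac\omega2$ on $(-1,1)$, $h'=\frac\omega2$ on $(1,\frac32)$, and
\[
2h(\theta)=v(\theta)+\big(\theta-\tfrac32\big)^2\qquad\text{on }\big[\tfrac32,\tfrac\kappa2\big].
\]

\textbf{The mechanism.} For each $a\in[\frac32,\frac\kappa2]$, offer the experiment that recommends the passive action exactly in the states $q\in[\frac32,a]$, at the price $\int_{3/2}^aq\dd q$. Reversing it gives type $t$ the utility $-t(a-\frac32)\le0$. Obeying it gives $v(t)+\int_{3/2}^a(t-2q)\dd q$, which is largest at $a=\max\{\frac32,\frac t2\}$. Letting each type choose an entry or abstain therefore yields a feasible mechanism with
\[
w(t)=\tfrac12|v(t)|+\tfrac14(t-3)_+^2\qquad\text{on }T.
\]
Participation binds on $[0,3]$. For $x\in[3,\kappa]$ we have $w(x)-w(0)=v(\frac x2)+\frac14(x-3)^2=2h(\frac x2)$, so $\Delta_w(x,0)=0$.

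\textbf{The multiplier.} Let $K=1-e^{-\kappa}$ and define
\[
KC(t)=\begin{cases}1-\frac54e^{-3/4}&0\le t\le\frac34,\\ 1-(2-t)e^{-t}&\frac34\le t\le2,\\ 1-(1-\frac t2)e^{-t}&2\le t<\kappa.\end{cases}
\]
On these three intervals $\phi_C(t)$ equals $t-1+\frac54e^{t-3/4}$, $1$ and $\frac t2$, respectively. The function $C$ is continuous and non-decreasing on $[0,3]$. On $[3,\kappa)$ it is strictly decreasing and exceeds $1$.

Put $\mu=C(3)-1$. Then $K\mu=\frac12e^{-3}+e^{-\kappa}<0.1<KC(0)$. Hence $\Lambda([0,t])=C(t)-\mu$ defines a probability measure on $[0,3]$. Define $\Gamma$ on $(3,\kappa]\times\{0\}$ by $\Gamma\{x>t\}=C(t)-1$ for $3\le t<\kappa$. The multiplier $(\Lambda,\Gamma)$ has weight $C$ on $[0,\kappa)$, and $e_1=e_2=0$.

\textbf{Optimality.} The function $\phi_C$ is non-decreasing with $\phi_C(0)>-1$. So no ironing occurs, and the formulas for $h$ give $w'\in\partial h(\phi_C)$ almost everywhere. By \eqref{eq:gap}, $\cL(w)=D(\Lambda,\Gamma)$. The multiplier charges only binding constraints, so $\Rev(w)=\cL(w)$. Thus $(\Lambda,\Gamma)$ minimizes $D$.

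By Theorem~\ref{thm:main}, every optimal mechanism has pivot $t/2$ on $(3,\kappa)$. Such an experiment has no other pivot, because the states fill $[\frac32,\frac\kappa2]$.

Finally, $\phi_c^+$ is constant on each of countably many intervals and equals $\phi_c$ almost everywhere else. On $(3,\kappa)$, the equation $\phi_c(t)=t/2$ means $C(t)=c$, which has at most one solution. So $\phi_c^+(t)=t/2$ only on a null subset of $(3,\kappa)$. Formula \eqref{eq:closed} and its reflection take their values among finitely many constants and functions $\phi_c^+$, so neither is optimal. \qed

\end{document}
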